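\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{The Best Linear Rate for Newton Frank--Wolfe and Higher-Order Methods:\\
Tight Bounds for Polynomials over Compact Convex Sets}
\author{Claude}
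\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of derivative evaluations needed to minimize a function that is strongly convex on a compact convex set.
Damped Newton Frank--Wolfe methods converge linearly at first and quadratically after a switch.
We determine how far both phases can be improved for polynomial objectives, in the worst case over all dimensions and feasible sets.
Suppose that the oracle returns all derivatives up to order $r\geq2$, and that the objective has degree at most $d$, where $d\geq r+1$, and condition number $\kappa\geq4$ on the feasible set.
Then reducing the primal gap from $\Delta$ to $\epsilon\leq\Delta/128$ takes
\[
\Theta_r\bigl(K\log(\Delta/\epsilon)\bigr)\ \text{queries},\qquad
K=\min\bigl\{\kappa^{1/2},(\kappa d^{2(r-1)})^{1/(r+1)}\bigr\}.
\]
The lower bound holds for randomized methods that know the feasible set and may query anywhere.
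A deterministic projection-free method attains it.
Thus the second-order complexity of cubics is $\Theta(\kappa^{1/3}\log(\Delta/\epsilon))$, and higher derivatives stop helping at degree $\kappa^{1/4}$.
For $r=2$, strong convexity constant $\mu$ and an $M$-Lipschitz Hessian, the complexity is $\Theta(K\log(\Delta/\delta)+\log\log(\delta/\epsilon))$ with $\delta=\mu^3/M^2$, provided that $\Delta\geq\kappa^5\delta$ and $\epsilon\leq\delta/32$.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
\min_{x\in\X}\ f(x), \label{prob}
\end{equation}
where $\X\subset\R^n$ is compact and convex and
\begin{equation}
\mu I\preceq\nabla^2f(x)\preceq LI\qquad\text{for all }x\in\X. \label{hess}
\end{equation}
We write $x^\star$ for the minimizer and $\kappa:=L/\mu$, and we assume $\mu>0$ and $\kappa\geq4$ throughout.
The Frank--Wolfe method (FW) and its relatives access $\X$ through a linear minimization oracle (LMO).
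Newton FW methods spend many LMO calls on each quadratic model in order to evaluate the derivatives of $f$ only a few times.
Our subject is how small this number of evaluations can be.

\paragraph{Related Work.}
Restarted conditional gradient sliding (r-CGS) reduces the primal gap from $\Delta$ to $\epsilon$ with $O(\sqrt\kappa\log(\Delta/\epsilon))$ gradients \citep{LZ}.
Second-order FW methods were developed by \citet{LCT} and, for polytopes, by \citet{CP}.
\citet{TT} proved that a damped Newton FW method converges linearly on every compact convex set when the second or third derivative is H\"older continuous in the local norm.
In the latter case, their method converges quadratically after it switches to full steps.

Lower bounds go back to the bound $\Omega(\sqrt\kappa\log(\Delta/\epsilon))$ for deterministic first-order methods on quadratics \citep{NY,Nes18}.
\citet{AS} extended it to deterministic second-order methods on general smooth strongly convex functions.
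For an $M$-Lipschitz Hessian, \citet{ASS} proved a deterministic bound of order
\[
\min\bigl\{\sqrt\kappa,(M\|x_0-x^\star\|/\mu)^{2/7}\bigr\}+\log\log\bigl(\mu^3/(M^2\epsilon)\bigr).
\]
Randomized lower bounds under higher-order smoothness were given by \citet{AH}, \citet{GKNS} and \citet{Dorn}.
For a cubic with known coefficients, \citet{Zhang} analyzes an interior point method whose iteration count depends on the dimension.

\paragraph{Limitations of Existing Bounds.}
If $f$ is convex and $\nabla^3f$ is H\"older continuous on all of $\R^n$, then the third derivative is controlled by the Hessian and the H\"older constant.
Second-order methods can then attain third-order rates \citep{Nes21,DMN,HAT}.
\citet{TT} assume smoothness only on $\X$.
They recover this control by enlarging the H\"older constant according to $\Gamma_{3,\X}$, the largest local norm of $\nabla^3f$ on $\X$.
When $\Gamma_{3,\X}^2(f(x_0)-f(x^\star))\geq1$, the contraction factor in their global theorem is no smaller than $1-2\kappa^{-2}$.

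The lower bounds above do not show how much of this is necessary when the third derivative varies little on $\X$.
For a cubic polynomial it does not vary at all, and one might hope for superlinear convergence from the start.
Polynomials are also difficult to use as hard instances.
A polynomial that satisfies \eqref{hess} on all of $\R^n$ is quadratic, so the feasible set must take part in the construction.
Moreover, a nonzero polynomial does not vanish on any open set, and such flat regions are the usual way to hide directions from random queries.
This leads to the following question.
\begin{quote}
\emph{What is the best convergence rate over compact convex sets when the objective is a polynomial of low degree?}
\end{quote}

\paragraph{Contributions.}
We answer this question up to constant factors for bounds that do not depend on the dimension.
For an oracle of order $r\geq2$ and degree $d\geq r+1$, define
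\begin{equation}
K:=\min\left\{\kappa^{1/2},\ \bigl(\kappa d^{2(r-1)}\bigr)^{1/(r+1)}\right\}. \label{K}
\end{equation}
\begin{itemize}
\item \textbf{The optimal linear rate.}
For $\epsilon\leq\Delta/128$, the complexity is $\Theta_r(K\log(\Delta/\epsilon))$ (Theorem~\ref{thm:global}).
For $d=r+1$, this is $\Theta_r(\kappa^{1/(r+1)}\log(\Delta/\epsilon))$, which extends the classical result on quadratics to every order.
\item \textbf{H\"older continuous third derivatives.}
Suppose that the H\"older constant of \citet{TT} is not enlarged, and that its scale-invariant version is bounded by a fixed number.
Then the optimal second-order complexity is $\Theta(\kappa^{1/3}\log(\Delta/\epsilon))$ (Corollary~\ref{cor:holder}).
\item \textbf{The length of both phases.}
Let $r=2$, let the Hessian be $M$-Lipschitz on $\X$, and put $\delta=\mu^3/M^2$.
If $\Delta\geq\kappa^5\delta$ and $\epsilon\leq\delta/32$, the complexity is $\Theta(K\log(\Delta/\delta)+\log\log(\delta/\epsilon))$ (Theorem~\ref{thm:local}).
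\item \textbf{A general oracle model.}
The lower bounds allow randomization, infeasible queries and complete knowledge of $\X$.
They hold on polytopes whose optimal vertex satisfies strict complementarity.
The upper bounds use only feasible queries and an LMO, and they require the parameters of the class.
\end{itemize}
Table~\ref{tab} collects the global bounds.

\begin{table}[t]
\centering
\caption{Dimension-independent bounds for reducing the primal gap from $\Delta$ to $\epsilon\leq\Delta/128$ under \eqref{hess}. The last column shows only the dependence on $\epsilon$. The factor $C$ is of order at least $\kappa^2$ in the regime described in the text.}
\label{tab}
\small
\begin{tabular}{llcll}
\toprule
Result & $f$ & order & queries & LMO calls\\
\midrule
r-CGS & smooth & $1$ & $O(\kappa^{1/2}\log(\Delta/\epsilon))$ & $O(\epsilon^{-1})$\\
Damped Newton FW & $\nabla^3f$ H\"older & $2$ & $O(C\log(\Delta/\epsilon))$ & $O(\epsilon^{-1}\log\epsilon^{-1})$\\
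\textbf{Algorithm~\ref{alg}} & cubic & $2$ & $O(\kappa^{1/3}\log(\Delta/\epsilon))$ & $O(\epsilon^{-1})$\\
\textbf{Lower bound} & cubic & $2$ & $\Omega(\kappa^{1/3}\log(\Delta/\epsilon))$ & unlimited\\
\textbf{Algorithm~\ref{alg}} & degree $d$ & $r$ & $O(K\log(\Delta/\epsilon))$ & $O(\epsilon^{-1})$\\
\textbf{Lower bound} & degree $d$ & $r$ & $\Omega_r(K\log(\Delta/\epsilon))$ & unlimited\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean norm and for the norm it induces on multilinear forms.
The local norm is $\|y\|_x:=\ip{\nabla^2f(x)y}{y}^{1/2}$, and $D:=\sup_{x,y\in\X}\|x-y\|_x$.
The FW gap of a function $\psi$ at $v\in\X$ is $\max_{u\in\X}\ip{\nabla\psi(v)}{v-u}$.
The \emph{$r$-jet} of $f$ at $x$ is $(f(x),\nabla f(x),\dots,\nabla^rf(x))$.
The orthogonal projector onto a subspace $V$ is $P_V$.
Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript indicates otherwise.

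\section{Oracle Model and Proposed Method}\label{sec:method}

\paragraph{Oracle Model.}
Let $\cP_d(\mu,L,\Delta)$ be the class of triples $(\X,x_0,f)$, in any dimension, such that $x_0\in\X$, $f$ is a polynomial of degree at most $d$ satisfying \eqref{hess}, and $f(x_0)-f(x^\star)\leq\Delta$.

A \emph{method of order $r$} knows $\X$, $x_0$ and the parameters of the class.
It queries points of $\R^n$, receives the exact $r$-jet of $f$ at each of them, and returns a point $\widehat x\in\X$.
Its decisions are Borel functions of a random seed and the previous replies, and they are defined for every sequence of replies.
All other work, including LMO calls and projections, is free.

For a class $\mathcal F$, let $N_r(\mathcal F,\epsilon)$ be the least $k$ for which some method with at most $k$ queries achieves $f(\widehat x)-f(x^\star)\leq\epsilon$ with probability at least $1/2$ on every instance in $\mathcal F$.

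\paragraph{Contracted Taylor FW Method.}
Our method is assembled from known parts.
It uses contracted proximal subproblems \citep{DN20,Doikov}, an extragradient correction \citep{Nem04,MS,AKC}, and FW inner loops as in \citet{LZ}.
Let $T_y$ denote the Taylor polynomial of $f$ at $y$, of a fixed order at least one.

\begin{algorithm}\label{alg}
Given $x_0\in\X$, $\Delta>0$ and $\alpha\in(0,1/2]$, set $v_0=x_0$ and $\eta_k=\frac{\alpha\Delta}{2}(1-\frac\alpha2)^k$.
For $k=0,1,\dots$:
\begin{enumerate}
\item Set $z_k=(1-\alpha)v_k+\alpha x_k$ and $y_k=(1-\alpha)x_k+\alpha z_k$, and query $y_k$.
\item Run FW on $v\mapsto T_{y_k}((1-\alpha)x_k+\alpha v)+\frac\mu4\|v-z_k\|^2$ to find $\widetilde v_k\in\X$ with FW gap at most $\eta_k$.
\item Set $x_{k+1}=(1-\alpha)x_k+\alpha\widetilde v_k$, and query $x_{k+1}$.
\item Run FW on $v\mapsto\alpha\ip{\nabla f(x_{k+1})}{v}+\frac\mu4\|v-z_k\|^2$ to find $v_{k+1}\in\X$ with FW gap at most $\eta_k$.
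\end{enumerate}
\end{algorithm}

The analysis needs the model to be accurate only on a contracted copy of $\X$.
We call $\alpha\in(0,1/2]$ \emph{admissible} if, for all $x,z,v\in\X$ and $y=(1-\alpha)x+\alpha z$,
\begin{equation}
\bigl\|\nabla^2(f-T_y)\bigl((1-\alpha)x+\alpha v\bigr)\bigr\|\leq\frac{\mu}{2\alpha^2}. \label{adm}
\end{equation}
The following proposition is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Suppose that $f$ is twice continuously differentiable, \eqref{hess} holds, $f(x_0)-f(x^\star)\leq\Delta$, and $\alpha$ is admissible.
Then $f(x_k)-f(x^\star)\leq2\Delta(1-\alpha/2)^k$ for all $k$.
For $\epsilon\leq\Delta$, this bound is at most $\epsilon$ after $N\leq\lceil(2/\alpha)\log(2\Delta/\epsilon)\rceil$ iterations.
These iterations use $2N$ queries and $O(N+(L+\mu\alpha^{-2})(\diam\X)^2/\epsilon)$ LMO calls.
\end{proposition}

The next lemma, proved in Appendix~\ref{app:adm}, provides admissible values.
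The value for polynomials comes from Markov's inequality and involves no Lipschitz constant of a higher derivative.
The last part concerns the H\"older condition of \citet{TT}, namely
\begin{equation}
|(\nabla^3f(x)-\nabla^3f(y))[e,e',e'']|\leq L_{3,\nu}\|x-y\|_x^\nu\,\|e\|_x\|e'\|_x\|e''\|_x \label{holder}
\end{equation}
for all $x,y\in\X$ and $e,e',e''\in\R^n$, where $\nu\in[0,1]$.

\begin{lemma}[Admissible contractions]\label{lem:adm}
Under \eqref{hess}, the following values are admissible:
\begin{enumerate}
\item[(i)] $\alpha=(2\kappa)^{-1/2}$, for models of order one;
\item[(ii)] $\alpha=(2\kappa(12d^2)^{r-1})^{-1/(r+1)}$, for models of order $r\geq2$, if $f$ is a polynomial of degree at most $d$;
\item[(iii)] $\alpha=(4(1+\Lambda)\kappa)^{-1/3}$, for models of order two, if \eqref{holder} holds and $L_{3,\nu}D^{1+\nu}\leq\Lambda$.
\end{enumerate}
\end{lemma}

\section{Hard Instances}\label{sec:hard}
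All our lower bounds come from one construction.
Fix $r\geq2$, $d\geq r+1$, $\mu$ and $L$.

\begin{definition}\label{def:chain}
A \emph{chain} of length $m\geq1$ consists of numbers $a_1>\dots>a_m>0$ and $F_0>0$, and univariate polynomials $\phi_1,\dots,\phi_{m-1}$ of degree at most $d$, such that:
\begin{enumerate}
\item[(C1)] $\phi_j$ and its first $r$ derivatives vanish at $0$;
\item[(C2)] $0\leq\phi_j''\leq L/16$ on $[0,a_j]$;
\item[(C3)] $F_{j-1}-F_j\geq4\mu a_j$ for $1\leq j\leq m$, where $F_j:=\phi_j'(a_j-a_{j+1})$ for $1\leq j<m$ and $F_m:=0$.
\end{enumerate}
\end{definition}

\paragraph{A Known Polytope with a Hidden Path.}
As in \citet{Nes18} and \citet{ASS}, the objective couples consecutive hidden directions through terms $\phi_j(\ip{u_j-u_{j+1}}{x})$.
Here $\phi_j$ need only be convex on $[0,a_j]$.
The set $\X$ must therefore keep the arguments near these intervals without revealing the directions.
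We achieve this by placing the directions on one path of a tree whose paths all belong to $\X$.
The tree is constructed in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let $n\geq(32m)^2$, $\xi:=\sqrt{32m}\,n^{-1/4}$ and $B:=\lceil e^{3\sqrt n}\rceil$.
There are unit vectors $u_v\in\R^n$, indexed by the nonempty words $v$ of length at most $m$ over $\{1,\dots,B\}$, such that:
\begin{enumerate}
\item[(T1)] $|\ip{u_v}{u_{v'}}|\leq\xi$ whenever $v\neq v'$;
\item[(T2)] for every word $v$ with $0\leq|v|<m$, every unit vector $e$ and every $s\in[0,\sqrt n]$, the fraction of letters $i$ with $\ip{u_{vi}}{e}^2>2s/n$ is at most $4\exp(-s)$.
\end{enumerate}
\end{lemma}

For a word $v$, put $p_v:=\sum_{j\leq|v|}a_ju_{v_1\cdots v_j}$, so that the empty word gives $0$.
Define
\begin{equation}
\X:=\conv\{p_v:0\leq|v|\leq m\},\qquad x_0:=0. \label{X}
\end{equation}
For a word $w$ of length $m$, abbreviate $u_j:=u_{w_1\cdots w_j}$ and $h_j:=u_j-u_{j+1}$, and define
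\begin{equation}
f_w(x):=\mu\|x\|^2-F_0\ip{u_1}{x}+\sum_{j=1}^{m-1}\phi_j(\ip{h_j}{x}). \label{fw}
\end{equation}

\paragraph{Hiding a Polynomial from an Exact Oracle.}
The functions $f_w$ are not hard by themselves, because one exact Hessian at a generic point reveals the span of the $h_j$.
We therefore add a random polynomial with Gaussian coefficients of size $\sigma\asymp n^{-1/2}$.
This is small enough to preserve \eqref{hess}.
It is also the size of the trace that an undiscovered term leaves in a reply.
Hence each query has a signal-to-noise ratio that does not grow with $n$, and for large $n$ the method advances by at most one level per query.

Gaussian perturbations are also used in the lower bounds of \citet{Dorn}.
Our recursion for likelihood ratios is in the spirit of \citet{SER}.
The result is the following proposition, proved in Appendices~\ref{app:stable}--\ref{app:ext}.

\begin{proposition}[Lower bound from a chain]\label{prop:chain}
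Fix a chain of length $m$ and an integer $0\leq k<m$, and let $n$ be sufficiently large.
For every method of order $r$ with at most $k$ queries, there is an instance $(\X,0,f)\in\cP_d(\mu,L,F_0a_1)$, with $\X$ as in \eqref{X}, on which
\begin{equation}
f(\widehat x)-f(x^\star)\geq\frac\mu4\sum_{j=k+1}^ma_j^2 \label{tail}
\end{equation}
with probability at least $2/3$. In addition:
\begin{enumerate}
\item[(a)] $x^\star$ is a vertex, and $\ip{\nabla f(x^\star)}{x-x^\star}>0$ for all $x\in\X\setminus\{x^\star\}$.
\item[(b)] If $M>0$ is given and $|\phi_j'''|\leq M/6$ on $[0,a_j]$ for every $j$, then $f$ can be chosen with an $M$-Lipschitz Hessian on $\X$.
\item[(c)] All of this remains true with $f$ replaced by a convex function in $C^{r+1}(\R^n)$ that agrees with such a polynomial on a neighborhood of $\X$.
\end{enumerate}
\end{proposition}

Part (c) places the hard instances under the standing assumption of \citet{TT} that the objective is convex on $\R^n$.

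\section{Complexity Analysis}\label{sec:analysis}

\subsection{Global Complexity}
We take $a_j$ geometric and build $\phi_j''$ from a Chebyshev polynomial.
Chebyshev polynomials are extremal in Markov's inequality, so the lower bound has the same dependence on $d$ as Lemma~\ref{lem:adm}(ii).
The proof is in Appendix~\ref{app:global}.

\begin{theorem}[Optimal linear rate]\label{thm:global}
Let $r\geq2$, $d\geq r+1$ and $\kappa\geq4$, and put $A:=64r(108r^2)^{r-1}$.
For every $k\geq0$ and every method of order $r$ with at most $k$ queries, there is an instance in $\cP_d(\mu,L,\Delta)$ on which, with probability at least $2/3$,
\begin{equation}
f(\widehat x)-f(x^\star)\geq\frac{\Delta}{64}\exp\left(-\frac{2Ak}{K}\right). \label{rate}
\end{equation}
Moreover, for $0<\epsilon\leq\Delta/128$,
\[
N_r\bigl(\cP_d(\mu,L,\Delta),\epsilon\bigr)=\Theta_r\bigl(K\log(\Delta/\epsilon)\bigr).
\]
Algorithm~\ref{alg} attains this order with $O(K\log(\Delta/\epsilon)+L(\diam\X)^2/\epsilon)$ LMO calls.
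\end{theorem}

We can rewrite \eqref{K} as
\[
K=\sqrt\kappa\,\min\{1,d/\kappa^{1/4}\}^{2(r-1)/(r+1)}.
\]
Hence, for $d\geq\kappa^{1/4}$, no fixed oracle order improves on r-CGS by more than a constant factor.
For fixed $d$, the lower bound on $N_r$ needs dimension polynomial in $\kappa\Delta/\epsilon$ against deterministic methods, and dimension $(\kappa\Delta/\epsilon)^{O_d(k+1)}$ against randomized methods with $k$ queries (Appendix~\ref{app:dim}).

Cubics satisfy \eqref{holder} with $L_{3,\nu}=0$.
The case $r=2$, $d=3$ of the theorem, together with Proposition~\ref{prop:chain}(c), therefore gives the lower bound in the next corollary.
The upper bound follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:adm}(iii).

\begin{corollary}[H\"older continuous third derivatives]\label{cor:holder}
Let $\nu\in[0,1]$, $\Lambda\geq0$, $\kappa\geq4$ and $0<\epsilon\leq\Delta/128$.
Let $\mathcal F$ consist of the instances with initial gap at most $\Delta$ in which $f$ is convex and three times differentiable on $\R^n$ and satisfies \eqref{hess} and \eqref{holder} with $L_{3,\nu}D^{1+\nu}\leq\Lambda$.
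There are absolute constants $c,C>0$ such that
\[
c\,\kappa^{1/3}\log(\Delta/\epsilon)\leq N_2(\mathcal F,\epsilon)\leq C\,((1+\Lambda)\kappa)^{1/3}\log(\Delta/\epsilon).
\]
\end{corollary}

Thus no second-order method has a superlinear guarantee on this class in terms of $\kappa$ and $\Lambda$ alone.

\subsection{Local Complexity}
We now add the constant that governs the quadratic phase in \citet{TT}.
Let $\cP_d(\mu,L,M,\Delta)$ be the subclass of $\cP_d(\mu,L,\Delta)$ in which $\|\nabla^2f(x)-\nabla^2f(y)\|\leq M\|x-y\|$ for all $x,y\in\X$.
The following theorem is proved in Appendix~\ref{app:local}.
Part (ii) adapts the doubly exponential chain of \citet{ASS} to polynomials and randomized methods.

\begin{theorem}[Optimal length of both phases]\label{thm:local}
Let $r=2$, $d\geq3$ and $\kappa\geq4$, so that $K=\min\{\kappa^{1/2},(\kappa d^2)^{1/3}\}$.
Put $\delta:=\mu^3/M^2$, suppose that $\Delta\geq\kappa^5\delta$ and $0<\epsilon\leq\delta/32$, and let $\mathcal F:=\cP_d(\mu,L,M,\Delta)$. Then:
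\begin{enumerate}
\item[(i)] $N_2(\mathcal F,\delta)=\Omega(K\log(\Delta/\delta))$.
\item[(ii)] $N_2(\mathcal F,\epsilon)\geq\log_2\log_2(\delta/\epsilon)-4$, already for cubics with initial gap at most $18\delta$.
\item[(iii)] Algorithm~\ref{alg} followed by full Newton FW steps reaches accuracy $\epsilon$ with
\[
N=O(K\log(\Delta/\delta))+\lceil\log_2\log_2(\delta/\epsilon)\rceil
\]
queries and $O(N+L(\diam\X)^2/\epsilon)$ LMO calls.
\end{enumerate}
Consequently, $N_2(\mathcal F,\epsilon)=\Theta\bigl(K\log(\Delta/\delta)+\log\log(\delta/\epsilon)\bigr)$.
\end{theorem}

The test by which \citet{TT} switch to full steps under third-order smoothness implies a primal gap of at most $\delta/2$.
By (i), no redesign of their global phase can guarantee passing this test with $o(K\log(\Delta/\delta))$ queries.
By (ii), the order two of their local phase cannot be raised uniformly over the class, even when the third derivative is constant.

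\section{Conclusion and Future Work}

\paragraph{Conclusion.}
We found the dimension-independent oracle complexity of minimizing a polynomial that is strongly convex on a compact convex set, for every oracle order $r\geq2$ and degree $d\geq r+1$.
In the regime of Theorem~\ref{thm:local}, a linear phase followed by a quadratic phase is optimal for second-order methods.
The linear phase can be accelerated to $\kappa^{1/3}$ queries per constant reduction of the gap on cubics, and no further.

\paragraph{Future Work.}
We do not know whether the randomized bound holds in polynomial dimension.
Our polytopes also have very many vertices, and particular sets may allow faster rates.
Finally, Theorem~\ref{thm:local} does not cover initial gaps below $\kappa^5\delta$.

\appendix

\section{Proofs of Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
We use the following consequence of \citet[Theorem~2]{Jaggi}.
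For a function that is convex on $\X$ with a $\beta$-Lipschitz gradient there, FW finds a point with FW gap at most $\eta$ in $O(1+\beta(\diam\X)^2/\eta)$ LMO calls.

\begin{proof}
Fix $k$ and write $z=z_k$, $\widetilde v=\widetilde v_k$ and $v^+=v_{k+1}$.
Let
\[
\psi(v):=f((1-\alpha)x_k+\alpha v),\qquad \widetilde\psi(v):=T_{y_k}((1-\alpha)x_k+\alpha v).
\]
By \eqref{adm}, $\|\nabla^2\psi-\nabla^2\widetilde\psi\|\leq\mu/2$ on $\X$.
The two gradients agree at $z$, so
\[
\|\nabla\psi(\widetilde v)-\nabla\widetilde\psi(\widetilde v)\|\leq\tfrac\mu2\|\widetilde v-z\|.
\]
Since $\nabla\psi(\widetilde v)=\alpha\nabla f(x_{k+1})$, the two stopping conditions give
\[
\ip{\nabla\widetilde\psi(\widetilde v)+\tfrac\mu2(\widetilde v-z)}{\widetilde v-v^+}\leq\eta_k,\qquad
\ip{\nabla\psi(\widetilde v)+\tfrac\mu2(v^+-z)}{v^+-x^\star}\leq\eta_k.
\]
Adding them and using the convexity of $\psi$ on $\X$, we obtain
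\begin{align*}
\psi(\widetilde v)-\psi(x^\star)
&\leq\tfrac\mu2\bigl(\|\widetilde v-z\|\|\widetilde v-v^+\|+\ip{z-\widetilde v}{\widetilde v-v^+}+\ip{z-v^+}{v^+-x^\star}\bigr)+2\eta_k\\
&=\tfrac\mu4\bigl(\|z-x^\star\|^2-\|v^+-x^\star\|^2-(\|\widetilde v-z\|-\|\widetilde v-v^+\|)^2\bigr)+2\eta_k.
\end{align*}
Strong convexity with $\alpha\leq1/2$, and convexity of the squared norm, give
\begin{align*}
\psi(x^\star)&\leq(1-\alpha)f(x_k)+\alpha f(x^\star)-\tfrac{\alpha\mu}{4}\|x_k-x^\star\|^2,\\
\|z-x^\star\|^2&\leq(1-\alpha)\|v_k-x^\star\|^2+\alpha\|x_k-x^\star\|^2.
\end{align*}
Hence $\Phi_k:=f(x_k)-f(x^\star)+\frac\mu4\|v_k-x^\star\|^2$ satisfies $\Phi_{k+1}\leq(1-\alpha)\Phi_k+2\eta_k$.
Strong convexity gives $\Phi_0\leq3\Delta/2$, and induction gives $\Phi_k\leq2\Delta(1-\alpha/2)^k$.

Let $N$ be the first index with $2\Delta(1-\alpha/2)^N\leq\epsilon$.
Then $\eta_{N-1}>\alpha\epsilon/4$, so $\sum_{k<N}\eta_k^{-1}\leq8/(\alpha^2\epsilon)$.
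The Hessians of both subproblems lie between $0$ and $(\alpha^2L+\mu)I$ on $\X$.
Summing the FW bound over $k<N$ gives the number of LMO calls.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adm}}\label{app:adm}
\begin{proof}
All three values are at most $1/2$ because $\kappa\geq4$.
Part (i) follows from $\nabla^2T_y=0$ and $L=\mu/(2\alpha^2)$.

(ii) Fix $x,z,v\in\X$ and a unit vector $e$.
On the triangle $\{\lambda\geq0:\lambda_0+\lambda_1+\lambda_2=1\}$, consider
\[
\pi(\lambda):=\ip{\nabla^2f(\lambda_0x+\lambda_1z+\lambda_2v)e}{e}.
\]
This is a polynomial of degree at most $d$, and $|\pi|\leq L$.
Markov's inequality states that, on an interval of length $l$, the derivative of a polynomial of degree at most $d$ is bounded by $2d^2/l$ times its supremum norm.

At any point of the triangle, some coordinate $\lambda_i$ is at least $1/3$.
For $j\neq i$, the chord through this point that exchanges weight between $i$ and $j$ has parameter length $\lambda_i+\lambda_j\geq1/3$.
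Thus $|(\partial_i-\partial_j)\pi|\leq6d^2\sup|\pi|$ at this point.
Writing $\partial_2-\partial_1=(\partial_2-\partial_i)+(\partial_i-\partial_1)$ gives $\sup|(\partial_2-\partial_1)\pi|\leq12d^2\sup|\pi|$.
Repeating the argument yields
\[
\sup|(\partial_2-\partial_1)^{r-1}\pi|\leq(12d^2)^{r-1}L.
\]
Now expand $t\mapsto\pi(1-\alpha,\alpha-t,t)$ at $0$ to order $r-2$.
The remainder at $t=\alpha$ is $\ip{\nabla^2(f-T_y)((1-\alpha)x+\alpha v)e}{e}$.
Its absolute value is at most $(12d^2\alpha)^{r-1}L=\mu/(2\alpha^2)$.

(iii) Let $x,v\in\X$ and $\|e\|=1$.
By the mean value theorem, some $x'$ between $x$ and $v$ satisfies
\[
|\nabla^3f(x')[v-x,e,e]|=|\ip{(\nabla^2f(v)-\nabla^2f(x))e}{e}|\leq L.
\]
By \eqref{holder}, replacing $x'$ by $x$ changes the left side by at most $L_{3,\nu}D^{1+\nu}L\leq\Lambda L$.
Since $v-z=(v-x)-(z-x)$, we get $|\nabla^3f(x)[v-z,e,e]|\leq2(1+\Lambda)L$ for all $x,z,v\in\X$.
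By the mean value theorem again, the left side of \eqref{adm} is at most $2\alpha(1+\Lambda)L=\mu/(2\alpha^2)$.
\end{proof}

\section{Proofs of Section~\ref{sec:hard}}
Throughout this appendix $R:=\sum_{j=1}^ma_j$, so that $\|x\|\leq R$ on $\X$.

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
We use two standard estimates.
First, if $u$ is uniform on the unit sphere, $\|e\|=1$ and $t\geq0$, then $\Pr(\ip ue\geq t)\leq\exp(-nt^2/2)$ \citep[Lemma~2.2]{Ball}.
Second, for $B$ independent samples from a distribution on $\R^n$, the empirical and true probabilities of all open halfspaces differ by at most $\beta$, except with probability at most $8(B+1)^{n+1}\exp(-B\beta^2/32)$.
This is the Vapnik--Chervonenkis inequality \citep[Theorem~12.5 and Chapter~13]{DGL}.

\begin{proof}
Choose all $u_v$ independently and uniformly on the sphere.
There are at most $2B^m$ words, and $\log B\leq4\sqrt n$.
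Since $n\xi^2/2=16m\sqrt n$, property (T1) fails with probability at most
\[
4B^{2m}\exp(-16m\sqrt n)\leq4\exp(-8m\sqrt n)<1/2.
\]
Apply the second estimate, with $\beta=\exp(-\sqrt n)$, to the children of each word.
Since $\sqrt n\geq32m$, the total failure probability is at most
\[
16B^m(B+1)^{n+1}\exp(-B\beta^2/32)\leq\exp\bigl(6n^{3/2}-\exp(\sqrt n)/32\bigr)<1/2.
\]
Outside this event, the fraction in (T2) is at most $2(\exp(-s)+\beta)\leq4\exp(-s)$.
\end{proof}

\subsection{Stability of the Construction}\label{app:stable}
\begin{lemma}\label{lem:stable}
There is $\xi_0>0$, depending only on the chain, $\mu$, $L$ and, in case (b), $M$, with the following property.
Let $\xi\leq\xi_0$, and let $f$ be a polynomial of degree at most $d$ such that
\begin{equation}
\|\nabla^i(f-f_w)(x)\|\leq\xi_0\qquad\text{for }x\in\X\text{ and }i=1,2,3. \label{close}
\end{equation}
Then $(\X,0,f)\in\cP_d(\mu,L,F_0a_1)$, $x^\star=p_w$, and parts (a) and (b) of Proposition~\ref{prop:chain} hold.
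Moreover, \eqref{tail} holds for every $\widehat x\in\X$ with $|\ip{u_j}{\widehat x}|\leq\xi_0$ for all $j>k$.
\end{lemma}

\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero with $\xi_0$, uniformly in $n$, $w$, $f$ and the points of $\X$.
If a word $v$ has a longest common prefix of length $l$ with $w$, then (T1) gives
\begin{equation}
|\ip{u_j}{p_v}-a_j\mathbf 1_{\{j\leq l\}}|\leq R\xi. \label{coord}
\end{equation}
Hence $\ip{h_j}{p_v}$ is within $2R\xi$ of one of the numbers $0$, $a_j-a_{j+1}$ and $a_j$.
By convexity, $\ip{h_j}{x}$ is within $2R\xi$ of $[0,a_j]$ for every $x\in\X$.
Property (T1) also gives
\begin{equation}
\sum_ju_ju_j^\top\preceq(1+m\xi)I,\qquad
\sum_jh_jh_j^\top\preceq4(1+m\xi)I,\qquad
\|h_j\|^2\leq2+2\xi. \label{frame}
\end{equation}

\emph{Smoothness.}
By (C2), \eqref{close} and \eqref{frame}, the eigenvalues of $\nabla^2f$ on $\X$ lie between $2\mu-o(1)$ and $2\mu+L/4+o(1)$.
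Since $2\mu\leq L/2$, this proves \eqref{hess} for small $\xi_0$.
In case (b), \eqref{frame} and the Cauchy--Schwarz inequality give $\|\nabla^3f\|\leq4\sqrt2\,M/6+o(1)\leq M$ on $\X$.

\emph{The minimizer.}
Put $c_j:=F_{j-1}-F_j-2\mu a_j$, so that $c_j\geq2\mu a_j$ by (C3).
Then $\|\nabla f(p_w)+\sum_jc_ju_j\|=o(1)$.
For $v\neq w$ we have $l<m$, and \eqref{coord} yields
\[
\ip{\nabla f(p_w)}{p_v-p_w}=\sum_{j>l}c_ja_j+o(1)\geq2\mu a_m^2-o(1)>0.
\]
This proves $x^\star=p_w$ and part (a).

\emph{The initial gap.}
By (C1) and (C2), $\phi_j\geq0$ on $[0,a_j]$.
Therefore
\[
f(0)-f(p_w)\leq F_0a_1-\mu\sum_ja_j^2+o(1)\leq F_0a_1.
\]

\emph{The final gap.}
By \eqref{coord} and \eqref{frame},
\[
(1+m\xi)\|\widehat x-p_w\|^2\geq\sum_{j>k}\ip{u_j}{\widehat x-p_w}^2=\sum_{j>k}a_j^2+o(1).
\]
Thus $\|\widehat x-x^\star\|^2\geq\frac12\sum_{j>k}a_j^2$ for small $\xi_0$, and strong convexity gives \eqref{tail}.
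\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}, Except Part (c)}\label{app:random}
\begin{proof}
The constants $C_d,C_0,C_1,C_2$ below do not depend on $n$ or on the method.

\emph{Step 1: the random instance.}
Write a polynomial of degree at most $d$ as $g(x)=\sum_{i=0}^dG_i[x,\dots,x]$ with symmetric tensors $G_i$.
Let $\cH$ be the space of these polynomials with the Euclidean norm $\|g\|_\cH^2:=\sum_i\|G_i\|_{\mathrm F}^2$.
Let $g$ be a standard Gaussian element of $\cH$.

For unit vectors $e_1,\dots,e_i$, the variable $G_i[e_1,\dots,e_i]$ is a centered Gaussian with variance at most one.
The sphere has a $1/(2d)$-net with at most $(5d)^n$ points, and $\|G_i\|$ is at most twice the largest absolute value of $G_i$ on tuples from this net.
A union bound shows that, for a suitable $C_d$, the event
\[
\mathcal G:=\{\|G_i\|\leq C_d\sqrt n\ \text{ for }0\leq i\leq d\}
\]
has probability at least $9/10$.
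On $\mathcal G$, the first three derivatives of $g$ have norm at most $C_1\sqrt n$ on $\X$, where $C_1$ depends on $d$ and $R$.

Let $w$ be uniform among the words of length $m$ and independent of $g$, and put
\[
f:=f_w+\sigma g,\qquad\sigma:=\frac{\xi_0}{C_1\sqrt n}.
\]
Then \eqref{close} holds on $\mathcal G$.

\emph{Step 2: the new information in a reply.}
Fix the seed of the method.
We may assume that it makes exactly $k$ queries, denoted in this proof by $x_1,\dots,x_k$.
Put $x_{k+1}:=\widehat x$ and $V_t:=\spn\{x_1,\dots,x_t\}$.

Let $W_t\subset\cH$ be the orthogonal complement of the space of polynomials whose $r$-jets vanish at $x_1,\dots,x_t$, with $W_0=\{0\}$.
Define $\Pi_t:=P_{W_t}-P_{W_{t-1}}$ and $Y_t:=\Pi_tf$.
The reply at $x_t$ is the $r$-jet of $Y_1+\dots+Y_t$ at $x_t$.
Thus $x_t$, $V_t$ and $\Pi_t$ are functions of $Y_1,\dots,Y_{t-1}$.

Conditionally on $w,Y_1,\dots,Y_{t-1}$, the component of $g$ in $W_{t-1}^\perp$ is standard Gaussian.
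This follows by induction on $t$, because orthogonal components of a standard Gaussian vector are independent.
Hence, under the law $\PP$ of $(w,Y_1,\dots,Y_k)$, the conditional law of $Y_t$ is $\mathcal N(\Pi_tf_w,\sigma^2\Pi_t)$.

\emph{Step 3: a reference law.}
Let $f_w^t$ be obtained from \eqref{fw} by deleting the summands with $j\geq t$.
It depends only on $w_1,\dots,w_t$.
Define a second law $\QQ$ with the same distribution of $w$ and the same rules for $x_t$ and $\Pi_t$, but with conditional law $\mathcal N(\Pi_tf_w^t,\sigma^2\Pi_t)$ for $Y_t$.

For $1\leq t\leq k+1$ and numbers $s_t\in[0,\sqrt n]$ chosen below, let
\[
\cE_t:=\Bigl\{\max_{t\leq j\leq m}\|P_{V_t}u_j\|^2>2ms_t/n\Bigr\}.
\]
Under $\QQ$ and for $j\geq t$, the letter $w_j$ is uniform and independent of $(w_1,\dots,w_{j-1},Y_1,\dots,Y_{t-1})$.
Apply (T2) to each of the at most $m$ vectors of an orthonormal basis of $V_t$, and sum over $j$.
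This gives
\begin{equation}
\QQ(\cE_t)\leq4m^2\exp(-s_t). \label{Qbad}
\end{equation}

\emph{Step 4: the signal-to-noise ratio.}
By (C1), the polynomial $\phi_j(\ip{h_j-P_{V_t}h_j}{\cdot})$ has zero $r$-jet at every point of $V_t$.
It is therefore annihilated by $\Pi_t$, and
\[
\Pi_t(f_w-f_w^t)=\Pi_t\sum_{j=t}^{m-1}\bigl(\phi_j(\ip{h_j}{\cdot})-\phi_j(\ip{h_j-P_{V_t}h_j}{\cdot})\bigr).
\]
For $\|h\|,\|h'\|\leq2$, we have $\|h^{\otimes i}-h'^{\otimes i}\|_{\mathrm F}\leq i2^{i-1}\|h-h'\|$.
It follows that $\|\Pi_t(f_w-f_w^t)\|_\cH\leq C_2\max_{j\geq t}\|P_{V_t}u_j\|$, where $C_2$ depends only on the chain.
Outside $\cE_t$, we therefore have
\begin{equation}
\rho_t^2:=\sigma^{-2}\|\Pi_t(f_w-f_w^t)\|_\cH^2\leq C_0s_t,\qquad C_0:=2m(C_1C_2/\xi_0)^2. \label{snr}
\end{equation}
The dimension has cancelled in this bound.

\emph{Step 5: change of measure.}
Let $Z_t$ be the density of $\PP$ with respect to $\QQ$ on the variables $(w,Y_1,\dots,Y_t)$, so that $Z_0=1$.
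The ratio $Z_t/Z_{t-1}$ is the likelihood ratio of two Gaussians with the same covariance.
Its expectation under $\PP$, conditionally on $(w,Y_1,\dots,Y_{t-1})$, is $\exp(\rho_t^2)$.
Define
\[
\theta:=\frac1{10m},\qquad b_0:=1,\qquad s_t:=\log\frac{4m^2b_{t-1}}{\theta},\qquad b_t:=\frac{b_{t-1}\exp(C_0s_t)}{\theta}.
\]
These numbers do not depend on $n$, and $s_{t+1}=(1+C_0)s_t+\log(1/\theta)\leq(2+C_0)s_t$.
Choose $n\geq(32m)^2$ so large that
\begin{equation}
\sqrt n\geq(2+C_0)^k\log(40m^3),\qquad(1+R)\xi\leq\xi_0. \label{nlarge}
\end{equation}
Then $s_t\leq\sqrt n$ for all $t\leq k+1$.
The event $\cE_t$ is determined by $(w,Y_1,\dots,Y_{t-1})$, so \eqref{Qbad} gives
\[
\PP(\cE_t,\ Z_{t-1}\leq b_{t-1})\leq b_{t-1}\QQ(\cE_t)\leq\theta.
\]
For $t\leq k$, the first moment bound and \eqref{snr} give
\[
\PP(Z_t>b_t,\ Z_{t-1}\leq b_{t-1},\ \cE_t^c)\leq b_{t-1}\exp(C_0s_t)/b_t=\theta.
\]
By induction, $\PP(Z_t>b_t)\leq2t\theta$.
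Consequently, $\PP(\cE_{k+1})\leq(2k+1)\theta\leq1/5$.

\emph{Step 6: conclusion.}
Since $\widehat x\in V_{k+1}$, outside $\cE_{k+1}$ we have
\[
|\ip{u_j}{\widehat x}|\leq R\sqrt{2m}\,n^{-1/4}=R\xi/4\leq\xi_0\qquad\text{for all }j>k.
\]
By Lemma~\ref{lem:stable}, with probability at least $7/10$ both $\mathcal G$ and \eqref{tail} hold.
This is true for every seed.
By Fubini's theorem, there is a pair $(w,g)$ with $g\in\mathcal G$ for which \eqref{tail} holds with probability at least $2/3$ over the seed.
Lemma~\ref{lem:stable} gives the other properties of this instance.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}(c)}\label{app:ext}
\begin{proof}
We use a standard cutoff argument.
The polynomials $f_w+\sigma g$ with $g\in\mathcal G$ form a compact set $\mathcal K$, and all of them satisfy \eqref{hess}.
Write $\X_t$ for the closed $t$-neighborhood of $\X$.
By compactness, there is $t>0$ such that every $f\in\mathcal K$ has a positive definite Hessian on $\X_{3t}$.
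Let $\chi$ be a smooth function that equals one on $\X_{2t}$ and vanishes outside $\X_{3t}$.

Each point of the compact shell $\mathcal S:=\{x:2t\leq\operatorname{dist}(x,\X)\leq3t\}$ lies outside some closed ball containing $\X_t$.
Finitely many such balls suffice; let their centers be $o_i$ and their radii $R_i$.
The function
\[
\omega(x):=\sum_i\max\{0,\|x-o_i\|^2-R_i^2\}^{r+2}
\]
is convex and of class $C^{r+1}$.
It vanishes on $\X_t$ and has a positive definite Hessian on $\mathcal S$.
Hence there is a single constant $C$ for which $\widetilde f:=\chi f+C\omega$ is convex on $\R^n$ for every $f\in\mathcal K$.
Also, $\widetilde f=f$ on $\X_t$.

Since $\chi$, $\omega$ and $C$ do not depend on $f$, the $r$-jet of $f$ at a point determines that of $\widetilde f$.
A method that queries $\widetilde f$ is therefore a method that queries $f$, and Appendix~\ref{app:random} applies to it.
\end{proof}

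\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Put $\tau:=A/(K+A)$ and $q:=1-\tau$.
Since $2\leq K\leq\sqrt\kappa$ and $A\geq2$,
\begin{equation}
K\tau=Aq\geq1,\qquad q\geq\exp(-A/K),\qquad\tau\geq\kappa^{-1/2}. \label{tau}
\end{equation}

\begin{lemma}\label{lem:link}
There is a polynomial $\phi$ of degree at most $d$ that vanishes at $0$ together with its first $r$ derivatives and satisfies $0\leq\phi''\leq L/16$ on $[0,1]$ and $\tau\phi'(\tau)=4\mu q$.
If $r=2$, it also satisfies $|\phi'''|\leq L/(16\tau)$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\ell:=\min\{\lfloor(d-2)/(r-1)\rfloor,\lfloor\tau^{-1/2}\rfloor\}\geq1$.
Since $d-2\geq d/3$, we have
\[
\min\{d^2\tau,1\}/(36r^2)\leq\ell^2\tau\leq1.
\]
Let $\mathsf C_\ell$ be the Chebyshev polynomial of degree $\ell$, and define $S(s):=(1-\mathsf C_\ell(1-2s))/2$.
On $[0,1]$ we have $S(s)=\sin^2(\ell\arcsin\sqrt s)$.
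In particular, $S(0)=0$, $0\leq S\leq1$ and $|S'|\leq\ell^2$ there.
For $0\leq s\leq\tau$, the angle $\ell\arcsin\sqrt s$ lies in $[\ell\sqrt s,\pi/2]$, so $S(s)\geq4\ell^2s/\pi^2\geq\ell^2s/3$.

Define $\bar\phi$ by $\bar\phi''=(L/16)S^{r-1}$ and $\bar\phi(0)=\bar\phi'(0)=0$.
It has degree $\ell(r-1)+2\leq d$, and it is divisible by $s^{r+1}$.
Using the definitions of $A$ and $K$, and then \eqref{tau},
\begin{align*}
\tau\bar\phi'(\tau)
&\geq\frac{L\tau^2}{16r}\left(\frac{\ell^2\tau}{3}\right)^{r-1}
\geq\frac{4\mu}{A}\min\{\kappa d^{2(r-1)}\tau^{r+1},\kappa\tau^2\}\\
&\geq\frac{4\mu}{A}\min\{(K\tau)^{r+1},(K\tau)^2\}
\geq\frac{4\mu}{A}K\tau=4\mu q.
\end{align*}
Multiplying $\bar\phi$ by a suitable number in $(0,1]$ gives $\phi$.
For $r=2$, we have $|\phi'''|\leq L\ell^2/16\leq L/(16\tau)$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
For any $m\geq1$, define
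\begin{equation}
a_j:=q^{j-1}\sqrt{\frac{\tau\Delta}{4\mu}},\qquad
\phi_j(s):=a_j^2\phi(s/a_j),\qquad
F_0:=\frac{4\mu a_1}{\tau}. \label{geo}
\end{equation}
Conditions (C1) and (C2) follow from Lemma~\ref{lem:link}.
Since $a_j-a_{j+1}=\tau a_j$, we have $F_j=4\mu a_{j+1}/\tau$ for $0\leq j<m$.
Thus $F_{j-1}-F_j=4\mu a_j$ for $j<m$, and $F_{m-1}\geq4\mu a_m$.
This proves (C3).
Also, $F_0a_1=\Delta$.

Let $m>k$ be the least integer with $q^{2(m-k)}\leq1/2$.
Since $1-q^2\leq2\tau$, the right side of \eqref{tail} is
\[
\frac{\tau\Delta}{16}\,q^{2k}\,\frac{1-q^{2(m-k)}}{1-q^2}\geq\frac{\Delta}{64}\,q^{2k}.
\]
Proposition~\ref{prop:chain} and \eqref{tau} now give \eqref{rate}.
For $\epsilon\leq\Delta/128$, a method that succeeds with probability at least $1/2$ on every instance therefore needs
\[
k\geq\frac{K}{2A}\log\frac{\Delta}{64\epsilon}\geq\frac{K}{14A}\log\frac\Delta\epsilon.
\]

For the upper bound, use whichever of Lemma~\ref{lem:adm}(i) and (ii) gives the larger $\alpha$.
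Then $1/\alpha\leq12K$ and $\mu/\alpha^2\leq2L$, and Proposition~\ref{prop:upper} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{proof}
(i) Put $E:=\Delta/\delta\geq\kappa^5$ and use the chain \eqref{geo}.
By \eqref{tau} and $\kappa\geq4$,
\[
\left(\frac{a_1\tau M}{L}\right)^2=\frac{\tau^3E}{4\kappa^2}\geq\frac{E}{\kappa^{9/2}}\geq E^{1/10}.
\]
Let $m\geq1$ be the largest integer with $a_m\geq L/(\tau M)$.
Then $q^{2m}<E^{-1/10}$, so $m>K\log E/(20A)$.
By Lemma~\ref{lem:link}, $|\phi_j'''|\leq L/(16\tau a_j)\leq M/6$ on $[0,a_j]$.
Proposition~\ref{prop:chain} with $k=m-1$ gives an instance in $\mathcal F$ on which, with probability at least $2/3$, the gap is at least
\[
\mu a_m^2/4\geq\kappa^2\delta/4>\delta.
\]
Hence $N_2(\mathcal F,\delta)\geq m$.

(ii) Given $k$, let $m:=k+1$ and define
\[
t_j:=64^{-2^{j-1}},\qquad a_j:=\frac{96\mu}{M}t_j,\qquad\phi_j(s):=\frac{M}{36}s^3,\qquad F_0:=8\mu a_1.
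\]
Condition (C1) holds, and $\phi_j'''=M/6$.
On $[0,a_j]$ we have $0\leq\phi_j''\leq Ma_1/6=\mu/4\leq L/16$, which is (C2).
Since $t_{j+1}=t_j^2$,
\[
F_j=8\mu a_{j+1}(1-t_j)^2\in[7\mu a_{j+1},8\mu a_{j+1}]\qquad\text{for }1\leq j<m.
\]
Thus $F_{j-1}-F_j\geq7\mu a_j-\mu a_j/8\geq4\mu a_j$ for $1\leq j\leq m$, which is (C3).
The initial gap is at most $F_0a_1=18\delta\leq\Delta$.
The right side of \eqref{tail} is $\mu a_{k+1}^2/4>\delta\cdot64^{-2^{k+1}}$.
A successful method therefore needs $12\cdot2^k>\log_2(\delta/\epsilon)$, which proves (ii).

(iii) Define $\beta_i:=2^{-2^i}\delta/16$, so that $\beta_0=\delta/32$ and $\beta_{i+1}=16\beta_i^2/\delta$.
By Theorem~\ref{thm:global}, Algorithm~\ref{alg} reaches gap $\beta_0$ with $O(K\log E)$ queries and $O(K\log E+L(\diam\X)^2/\epsilon)$ LMO calls.

The rest is the usual analysis of an inexact Newton step.
Suppose that $f(x)-f(x^\star)\leq\beta_i$ and $\beta_i>\epsilon$.
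Query $x$, and find $x^+\in\X$ whose FW gap for the second-order Taylor model at $x$ is at most $\eta:=\max\{\beta_{i+1},\epsilon\}/2$.
Put $\rho:=\sqrt{2\beta_i/\mu}$ and $\rho^+:=\|x^+-x^\star\|$.
Then $\|x-x^\star\|\leq\rho\leq\mu/M$ and $\eta\leq\mu\rho^2/2$, and
\begin{equation}
\ip{\nabla f(x)+\nabla^2f(x)(x^+-x)}{x^+-x^\star}\leq\eta. \label{newton}
\end{equation}
Subtract $\ip{\nabla f(x^\star)}{x^+-x^\star}\geq0$ and use the Lipschitz continuity of the Hessian.
This gives
\[
\mu(\rho^+)^2\leq\eta+\tfrac M2\rho^2\rho^+\leq\tfrac\mu2\rho^2+\tfrac\mu2\rho\rho^+,
\]
so $\rho^+\leq\rho$ and $\|x^+-x\|\leq2\rho$.
By strong convexity and \eqref{newton},
\begin{align*}
f(x^+)-f(x^\star)
&\leq\ip{\nabla f(x^+)}{x^+-x^\star}-\tfrac\mu2(\rho^+)^2
\leq\eta+2M\rho^2\rho^+-\tfrac\mu2(\rho^+)^2\\
&\leq\eta+\frac{2M^2\rho^4}{\mu}
=\eta+\frac{\beta_{i+1}}2\leq\max\{\beta_{i+1},\epsilon\}.
\end{align*}
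Hence at most $\lceil\log_2\log_2(\delta/\epsilon)\rceil$ such steps reach accuracy $\epsilon$.
Since $\beta_{i+1}\leq\beta_i/2$, the reciprocals of their tolerances sum to at most $6/\epsilon$.
The FW bound in Appendix~\ref{app:upper} gives the number of LMO calls.

Finally, (i) shows that $N_2(\mathcal F,\epsilon)\geq1$, so (ii) gives $5N_2(\mathcal F,\epsilon)\geq\log_2\log_2(\delta/\epsilon)$.
Together with (i) and (iii), this proves the last assertion.
\end{proof}

\subsection{Dimension of the Hard Instances}\label{app:dim}
Fix $d$, and consider the chain used in Theorem~\ref{thm:global} with $k<\frac{K}{2A}\log\frac{\Delta}{64\epsilon}$.
Rescale the variables and the objective so that $\mu=a_1=1$.
Then $R\leq m=O(\sqrt\kappa\log(\Delta/\epsilon))$, $F_0\leq4\sqrt\kappa$ and $a_m^2\geq32\epsilon/\Delta$.
The coefficients of the $\phi_j$ are $O_d(\kappa a_m^{-d})$.

Each error term in Lemma~\ref{lem:stable} is at most $\xi_0$ times a polynomial in $m$, $\kappa$ and $1/a_m$.
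Each is compared with a margin of order at least $a_m^2$.
Hence $1/\xi_0$ and $C_0$ can be taken to be $(\kappa\Delta/\epsilon)^{O_d(1)}$.
By \eqref{nlarge}, dimension $(\kappa\Delta/\epsilon)^{O_d(k+1)}$ suffices against randomized methods.

Against a deterministic method, a resisting oracle can replace the Gaussian perturbation.
Let $V_t$ be the span of the first $t$ queries for $t\leq k$, and the span of all queries and $\widehat x$ for $t>k$.
Once $V_t$ is known, (T2) with $s=\sqrt n$ provides a letter $w_t$ with $\|P_{V_t}u_t\|\leq\xi/4$, because $4m\exp(-\sqrt n)<1$.
Put $\widetilde u_t:=u_t-P_{V_t}u_t$, and define $f$ by \eqref{fw} with $\widetilde u_j$ in place of $u_j$.

By (C1), the summands with $j\geq t$ have zero $r$-jet at the $t$th query.
The $t$th reply thus depends only on $\widetilde u_1,\dots,\widetilde u_t$, so the construction is consistent.
On $\X$, the first three derivatives of $f-f_w$ are at most $(\kappa\Delta/\epsilon)^{O_d(1)}\xi$.
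Moreover, $|\ip{u_j}{\widehat x}|\leq R\xi/4$ for $j>k$.
Lemma~\ref{lem:stable} therefore applies in dimension $(\kappa\Delta/\epsilon)^{O_d(1)}$.

\end{document}
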